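\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\BB{\mathbb B}
\def\cF{\mathcal F}
\def\cR{\mathcal R}
\def\eps{\varepsilon}

\begin{document}

\title{Exact minimax risk of nonlinear functional regression\\ and the density of sphere packings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning rates for H\"older continuous functionals are known, at best, up to constant factors. In this paper, we determine the exact asymptotics of the minimax risk. On every infinite-dimensional compact convex set of inputs in a Hilbert space, the risk is equivalent to $\frac{q}{2(q+1)}C_F^2\delta_m^{2\lambda}$. Here $q\le\infty$ is the dimension of the response, $C_F$ and $\lambda$ are the H\"older constant and exponent, and $\delta_m$ is a packing radius of the input set. For the unit ball of a Gaussian reproducing kernel Hilbert space, the leading constant is given by the optimal density $\Delta_k$ of sphere packings in $\RR^k$. In particular, the risk divided by an explicit function of the kernel eigenvalues converges if and only if $\Delta_k^{1/k}$ converges. For scalar responses on the usual smoothness classes, a penalized functional net with kernel embedding of depth six attains the exact constant without knowing $C_F$ or $\lambda$, whereas the box-kernel estimator loses a factor of exactly four. For functional responses, an explicit linear estimator attains it.
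\end{abstract}

\section{Introduction}

A basic task of functional data analysis is to predict a scalar or functional response $y$ from an input function $f$, given $m$ independent examples. Without a linear model, a common assumption is that the regression functional is $\lambda$-H\"older continuous on a compact set $\cF$ of functions. Learning is then slow. In a Sobolev ball the risk decays like a power of $\log m$ \cite{Meister}, so making up for a constant factor in the risk requires raising the sample size to a power. Constants therefore matter much more here than in finite dimensions.

Shi, Fan, Song, Zhou and Suykens \cite{Shi} introduced a functional deep neural network with kernel embedding and bounded its risk uniformly over all input distributions. For inputs in the unit ball of a Gaussian reproducing kernel Hilbert space (RKHS) on $[0,1]^d$, their bound is $\exp(-c(\log m)^{1/(d+1)})$ up to logarithmic factors. This class is special: at each accuracy it has a sharply defined effective dimension, and it is very long in almost all of the effective directions. We ask what the minimax risk on this class is, including its leading constant, and whether a functional net attains it.

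The answer involves the sphere packing problem. For Lipschitz functionals and scalar responses, we prove that the minimax risk satisfies
\begin{equation}\label{headline}
\cR_m\sim C_F^2\,\Delta_{N_m}^{2/N_m}\,\eps_m^2 ,
\end{equation}
where $\eps_m\to0$ and $N_m\to\infty$ are explicit in the eigenvalues of the kernel. Our contributions are the following.
\begin{enumerate}
\item We find the exact asymptotics of the minimax risk, in terms of packing numbers, on every infinite-dimensional compact convex set in a Hilbert space. No condition on the entropy is needed, and the response enters only through Jung's constant. For convex input sets and bounded responses, this also answers a question of Meister \cite[end of Section 3]{Meister}, who asked whether sharp asymptotics are possible in functional regression.
\item We expand the logarithm of the packing numbers of a Gaussian RKHS ball down to the order of the effective dimension, which gives \eqref{headline}. For Sobolev and mixed smooth Sobolev balls, we locate the leading constant within a factor $2^\lambda$.
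\item We give estimators that attain the constant: a functional net for scalar responses and a linear smoother for functional responses. We also show that the usual box-kernel estimator does not attain it.
\end{enumerate}

Section \ref{sec:setting} fixes the model and recalls the functional net. Section \ref{sec:minimax} states the minimax results, and Section \ref{sec:gen} analyzes the three estimators. Section \ref{sec:related} compares the results with earlier work. All proofs are in the Appendix.

\section{Problem Settings and Architecture of the Functional Net}\label{sec:setting}

Throughout, $\cF$ is a compact convex subset of a real Hilbert space $(\mathbb X,\|\cdot\|)$, and it lies in no finite-dimensional affine subspace. The main case is $\mathbb X=L_2(\mu)$ for a measure $\mu$ on $\Omega=[0,1]^d$. Responses belong to a separable Hilbert space of dimension $q\in\{1,2,\dots,\infty\}$, whose norm is written $|\cdot|$. Fix $L,C_F>0$ and $\lambda\in(0,1]$, and put $\mathcal Y=\{y:|y|\le L\}$ and $\omega(r)=C_Fr^\lambda$.

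Let $\mathcal P$ be the set of Borel probability measures $\rho$ on $\cF\times\mathcal Y$ whose regression functional $E[y\mid f]$ has a version $F_\rho:\cF\to\mathcal Y$ with
\begin{equation}\label{holder}
|F_\rho(f)-F_\rho(g)|\le\omega(\|f-g\|),\qquad f,g\in\cF .
\end{equation}
The data $D=\{(f_i,y_i)\}_{i=1}^m$ are drawn independently from $\rho$, and $\|\cdot\|_\rho$ is the $L_2$ norm under the marginal of $\rho$ on $\cF$. The minimax risk is
\[
\cR_m=\inf_{\widehat F}\ \sup_{\rho\in\mathcal P}\ E\|\widehat F-F_\rho\|_\rho^2 ,
\]
where the infimum is over all estimators, possibly randomized. We write $\mathcal E_D(F)=\frac1m\sum_i|F(f_i)-y_i|^2$. The notation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that the ratio stays between positive constants.

A set is \emph{$\delta$-separated} if its distinct points are at distance at least $\delta$. Let $P(\delta)$ be the largest size of a $\delta$-separated subset of $\cF$, and define
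\begin{equation}\label{deltam}
\delta_m=\sup\{\delta>0:\ P(\delta)\ge m\delta^{2\lambda}\},\qquad \kappa_q=\frac{q}{2(q+1)},\qquad \kappa_\infty=\frac12 .
\end{equation}
Since $P$ is finite and nonincreasing, $\delta_m\to0$, and the inequality in \eqref{deltam} holds below $\delta_m$ and fails above it.

\begin{definition}[Functional net with kernel embedding \cite{Shi}]\label{defnet}
Let $\mu$ have density $u$, and let $K_0$ be a Mercer kernel with positive eigenvalues $\Lambda_k$ and orthonormal eigenfunctions $\phi_k\in L_2(\mu)$, $k\ge1$. Take the embedding kernel $K(s,t)=K_0(s,t)u(t)$ and put $L_Kf=\int_\Omega K(\cdot,t)f(t)\,dt$. A functional net of depth $J$ and widths $d_1,\dots,d_J$ is $F(f)=c\cdot h^{(J)}(f)$, where
\[
h^{(1)}(f)=\big(\Lambda_k^{-1}\langle L_Kf,\phi_k\rangle\big)_{k\le d_1}=\big(\langle f,\phi_k\rangle\big)_{k\le d_1},\qquad h^{(j)}=\sigma\big(W^{(j)}h^{(j-1)}+b^{(j)}\big)
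\]
for $2\le j\le J$, and $\sigma(s)=\max\{s,0\}$. The number of nonzero entries of $c$, the $W^{(j)}$ and the $b^{(j)}$ is denoted by $M(F)$.
\end{definition}

The factors $\Lambda_k^{-1}$ are only a normalization, since they can be moved into $W^{(2)}$.

\section{Minimax Results}\label{sec:minimax}

\subsection{Exact risk on convex input spaces}

\begin{theorem}\label{thm:main}
For every $\cF$, $q$, $L$, $C_F$ and $\lambda$ as above,
\[
\cR_m\sim\kappa_q\,C_F^2\,\delta_m^{2\lambda}\qquad(m\to\infty).
\]
If $q=1$, the same holds when $\mathbb X$ is any Banach space.
\end{theorem}

The bound $L$, which controls the noise, does not appear in the formula. The reason is a cutoff: the packing numbers of an infinite-dimensional convex set satisfy $P(c\delta)/P(\delta)\to\infty$ for every $c<1$. There are thus far too few data at any scale below $\delta_m$, and more than enough at any scale above it. At the critical scale, the data confine $F_\rho(f)$ to a set of diameter about $\omega(\delta_m)$ for most $f$. By Jung's theorem, the largest squared radius of such a set is $\kappa_q\omega(\delta_m)^2$.

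\begin{example}
Let $\cF$ consist of the $1$-Lipschitz functions $[0,1]\to[-1,1]$ with the supremum norm, and let $q=1$. Kolmogorov and Tikhomirov \cite{KT} showed that $\log_2P(\delta)\sim2/\delta$. Hence $\cR_m\sim\frac14C_F^2(2/\log_2m)^{2\lambda}$.
\end{example}

\subsection{Exact risk on Gaussian RKHSs}

The unit ball of an RKHS is an ellipsoid in $L_2(\mu)$, whose semi-axes are the square roots of the eigenvalues of the kernel. So let $\cF=\{\sum_kx_k\phi_k:\sum_kx_k^2/a_k^2\le1\}$, where $(\phi_k)$ is orthonormal, $a_1\ge a_2\ge\dots>0$ and $a_k\to0$. Put
\begin{equation}\label{epsm}
N(\eps)=\#\{k:a_k>\eps\},\qquad \eps_m=\max_{k\ge0}\Big(\frac{a_1\cdots a_k}{m}\Big)^{\frac1{k+2\lambda}},\qquad N_m=N(\eps_m).
\end{equation}
Let $\Delta_k$ be the optimal density of a packing of $\RR^k$ by congruent balls, and put $\theta_k=2\Delta_k^{1/k}$. A saturated packing has density at least $2^{-k}$, so $1\le\theta_k\le2$.

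\begin{theorem}\label{thm:gauss}
Suppose that $N(\eps/2)\sim N(\eps)$ as $\eps\to0$. Then
\begin{equation}\label{spherelaw}
\cR_m\sim\kappa_q\,C_F^2\,\big(2\Delta_{N_m}^{1/N_m}\,\eps_m\big)^{2\lambda},
\end{equation}
and the sequences $\cR_m/(\kappa_qC_F^2\eps_m^{2\lambda})$ and $\theta_k^{2\lambda}$ have the same limit points.

The hypothesis holds for the unit ball of the RKHS of $k_\gamma(s,t)=\exp(-|s-t|^2/\gamma^2)$ on $[0,1]^d$, whenever $\mu$ has a density bounded above and away from zero. In this case $N_m\asymp(\log m/\log\log m)^{d/(d+1)}$ and
\begin{equation}\label{loglaw}
\log\frac1{\cR_m}\sim2\lambda\Big(\frac{(d+1)!}{(2d+2)^d}\Big)^{\frac1{d+1}}(\log m)^{\frac1{d+1}}(\log\log m)^{\frac d{d+1}}.
\end{equation}
\end{theorem}

The bound $\Delta_k\le2^{-(0.599+o(1))k}$ of Kabatiansky and Levenshtein \cite{KL} now gives
\[
1\le\liminf_{m\to\infty}\frac{\cR_m}{\kappa_qC_F^2\eps_m^{2\lambda}}\le\limsup_{m\to\infty}\frac{\cR_m}{\kappa_qC_F^2\eps_m^{2\lambda}}\le1.75^\lambda .
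\]
Recent exponential improvements of that bound, for which see \cite{Zubrilina} and its references, lower the right side. The implication also runs backwards. Determining the limit points of this ratio for a single choice of $d,\gamma,q,\lambda$ would determine the exponential rate of optimal sphere packings. That rate is unknown, and to our knowledge so is the existence of $\lim_k\Delta_k^{1/k}$.

Formula \eqref{loglaw} also improves the exponent in \cite[Theorem 7]{Shi} by a factor of order $(\log\log m)^{d/(d+1)}$.

\subsection{Risk on Sobolev and mixed smooth Sobolev spaces}

Theorem \ref{thm:main} is exact on these classes too, but we can evaluate $\delta_m$ only within a factor $\sqrt2$.

\begin{theorem}\label{thm:sob}
Let $\cF$ be an ellipsoid with $a_k\sim c_0k^{-s}(\log k)^\beta$, where $c_0,s>0$ and $\beta\ge0$. Then $\eps_m\sim c_0(s/\log m)^s(\log\log m)^\beta$, and all limit points of $\cR_m/(\kappa_qC_F^2\eps_m^{2\lambda})$ lie in $[1,2^\lambda]$.
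\end{theorem}

Let $\mu$ be Lebesgue measure and $\alpha$ a positive integer. By Weyl's law, the theorem covers the unit ball of $H_0^\alpha(\Omega)$ with $s=\alpha/d$ and $\beta=0$. It covers the unit ball of $H^\alpha_{mix}(\Omega)$ with $s=\alpha$, $\beta=(d-1)\alpha$ and $c_0=(\pi^d(d-1)!)^{-\alpha}$, see \cite{Krieg}.

\begin{remark}
In the mixed smooth case we obtain $\cR_m\asymp(\log m)^{-2\alpha\lambda}(\log\log m)^{2(d-1)\alpha\lambda}$. The power of $\log m$ in \cite[Theorem 8]{Shi} is therefore optimal, but the power $2(d-2)\alpha\lambda$ of $\log\log m$ stated there cannot hold uniformly over $\mathcal P$.
\end{remark}

\section{Generalization Analysis}\label{sec:gen}

\subsection{An adaptive functional net attaining the exact constant}

Let $q=1$ and $\mathbb X=L_2(\mu)$. Let $b_k$ be the largest radius of a $k$-dimensional Euclidean ball contained in $\cF$, and let $\tau_k$ be the largest distance from a point of $\cF$ to the span of $\phi_1,\dots,\phi_k$. We assume that, for some integer $A\ge1$ and all large $k$,
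\begin{equation}\label{widths}
b_k\ge\exp(-k^A),\qquad \tau_{k^A}\le b_k/k .
\end{equation}
For the Gaussian RKHS with $K_0=k_\gamma$, we have $b_k=a_k$ and $\tau_k=a_{k+1}$. Moreover $\log(1/a_k)\asymp k^{1/d}\log k$ by \eqref{gausscount} below, so $A=2$ works. For the unit balls of $B^\alpha_{2,\infty}(\Omega)$, $H_0^\alpha(\Omega)$ and $H^\alpha_{mix}(\Omega)$ with Lebesgue measure, take the tensor Legendre basis ordered by degree, and $\Lambda_k=2^{-k}$. Then $\tau_k=O(k^{-\alpha/d})$ by Jackson's theorem, and disjoint smooth bumps give $b_k\ge k^{-O(1)}$. So \eqref{widths} holds again.

To allow for discretely observed inputs, we let the net read $S_mf$ in place of $f$, where $S_m:\cF\to L_2(\mu)$ is a fixed measurable map. It may be the identity, or an interpolation operator on a grid. Let $\mathcal H_m$ be the finite set of functional nets with depth $6$ and all widths $m$, whose parameters are fractions $i/j$ with $|i|\le m$ and $1\le j\le m$. With $\pi_L$ denoting truncation to $[-L,L]$, define
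\begin{equation}\label{erm}
\widehat F=\pi_L\circ F_D\circ S_m,\qquad F_D\in\mathop{\arg\min}_{F\in\mathcal H_m}\Big\{\mathcal E_D(\pi_L\circ F\circ S_m)+\frac{80L^2M(F)(\log m)^2}{m}\Big\}.
\end{equation}

\begin{theorem}\label{thm:net}
Assume \eqref{widths} and $\sup_{f\in\cF}\|f-S_mf\|=o(\delta_m)$. Then
\[
\sup_{\rho\in\mathcal P}E\|\widehat F-F_\rho\|_\rho^2\sim\tfrac14C_F^2\delta_m^{2\lambda}\sim\cR_m .
\]
\end{theorem}

The rule \eqref{erm} uses neither $C_F$, $\lambda$ nor the packing numbers. It thus attains \eqref{spherelaw} although the value of $\Delta_k$ is unknown. We make no claim about the cost of computing the minimizer.

\begin{remark}
Few observations per function suffice in the Gaussian case. The reproducing property gives $\|\partial_i^pf\|_\infty\le(2/\gamma)^p\sqrt{p!}$ for $f\in\cF$. Interpolation at $p$ equispaced nodes has Lebesgue constant at most $2^p$, so tensor interpolation has error at most $d\,2^{pd}(2/\gamma)^p/\sqrt{p!}$. This is $o(\delta_m)$ for $p=\lceil3t/\log t\rceil$ with $t=\log(1/\eps_m)$. The second-stage sample size is then $n=p^d=O(N_m)$.
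\end{remark}

\subsection{A linear estimator for functional responses}

Fix $\delta>0$ and a test input $f_0$. Consider the symmetric matrices $(W_{ij})_{i,j=0}^m$ with nonnegative entries and unit row sums such that $W_{ij}=0$ whenever $\|f_i-f_j\|\ge\delta$. They form a compact convex set containing the identity. Let $W$ be its unique element of least Frobenius norm, and put
\[
\Gamma=I-(I-W)^{1/2},\qquad \widetilde F_\delta(f_0)=\sum_{j=1}^m\Gamma_{0j}\,y_j .
\]

\begin{theorem}\label{thm:linear}
For all $q\le\infty$, $m\ge1$, $\delta>0$ and $\rho\in\mathcal P$,
\[
\big(E\|\widetilde F_\delta-F_\rho\|_\rho^2\big)^{1/2}\le\frac{C_F\delta^\lambda}{\sqrt2}+L\sqrt{\frac{P(\delta)}{m+1}} .
\]
The inequality remains true when $\cF$ is any compact metric space.
\end{theorem}

If $\delta/\delta_m$ decreases to $1$ slowly enough, the second term is negligible. So $\widetilde F_\delta$ attains the exact constant for $q=\infty$.

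\subsection{Comparison with the kernel estimator}

Let $\overline F_h(f)$ be the average of those $y_i$ with $\|f_i-f\|<h$, and $0$ if there are none. This is the Nadaraya--Watson estimator with the box kernel, a version of which attains the optimal order in \cite{Meister}.

\begin{proposition}\label{prop:nw}
For every $q\le\infty$, we have $\inf_{h>0}\sup_{\rho\in\mathcal P}E\|\overline F_h-F_\rho\|_\rho^2\sim C_F^2\delta_m^{2\lambda}$.
\end{proposition}

Even with the best deterministic bandwidth, its maximal risk is asymptotically four times the minimax risk for scalar responses, and twice the minimax risk for functional responses.

\section{Related Work and Summary}\label{sec:related}

The closest statistical result is that of Meister \cite{Meister}. For scalar responses and input sets with entropy of order $\delta^{-1/s}$, he proved the minimax order $(\log m)^{-2s\lambda}$. Our lower bound follows his in placing the input distribution on a separated set. The model, the input classes and the architecture considered here come from \cite{Shi}; networks for functionals on Gaussian RKHSs are also studied in \cite{ZSCH}. Adcock, Maier and Parhi \cite{AMP} and Liu \cite{Liu} consider Lipschitz operators under a fixed input law with independent coordinates. The former find the order of the logarithm of the risk for exponentially decaying spectra, and the latter finds the order of the risk for algebraic spectra. We take the worst input law, which may depend on $m$, so our results do not give the constants in their problems. The classical model for an exact minimax constant is Pinsker's theorem \cite{Pinsker}.

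In learning theory, the fat-shattering dimension of a Lipschitz class is a packing number of its domain \cite{ALMW}, and Aiyer et al.\ \cite{AMMSW} characterize learnability of real-valued classes at the optimal fixed scale. These facts point to the value $\kappa_1=1/4$. Theorem \ref{thm:main} requires in addition a variance term $O(P(\delta)/m)$ as the scale shrinks, the cutoff for packing numbers, and a treatment of vector responses.

The order of the entropy of Gaussian RKHS balls is due to K\"uhn \cite{Kuhn}. Sharp asymptotics for covering numbers of ellipsoids are given by Allard \cite{Allard}, who also surveys the earlier work. Covering numbers do not determine the constant in \eqref{spherelaw}, for which we need packing numbers up to a factor $e^{o(N(\delta))}$.

Several tools in the proofs are classical. We count quantized functions along a spanning tree as in \cite{KT}, and use leave-one-out symmetrization as in \cite{HLW}. The choice of direction in Lemma \ref{lem:growth} is the averaging step of Kiefer and Wolfowitz \cite{KW}. Lemma \ref{lem:oracle} is Barron's complexity regularization \cite{Barron}. Doubly stochastic normalization in the Frobenius norm appears in spectral clustering \cite{ZS}. The replacement argument in Lemma \ref{lem:sphere} is familiar from the theory of saturated packings \cite{FKK}.

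Table \ref{tab} summarizes the results for the three input classes of \cite{Shi}. The numerical constant for Sobolev balls remains open. We also do not know whether a linear estimator can attain the exact constant when $q<\infty$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
Input space & Size of $\eps_m$ & $\cR_m/(\kappa_qC_F^2\eps_m^{2\lambda})$\\ \hline
Gaussian RKHS & $\log\frac1{\eps_m}\asymp(\log m)^{\frac1{d+1}}(\log\log m)^{\frac d{d+1}}$ & $\sim(2\Delta_{N_m}^{1/N_m})^{2\lambda}$\\ \hline
$H_0^\alpha(\Omega)$ & $\eps_m\asymp(\log m)^{-\alpha/d}$ & limit points in $[1,2^\lambda]$\\ \hline
$H_{mix}^\alpha(\Omega)$ & $\eps_m\asymp(\log m)^{-\alpha}(\log\log m)^{(d-1)\alpha}$ & limit points in $[1,2^\lambda]$\\ \hline
\end{tabular}
\caption{Minimax risk on the unit ball of each space, with $\eps_m$ defined in \eqref{epsm}.}\label{tab}
\end{table}

\appendix
\section*{Appendix}
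Appendix \ref{app:main} proves the results above. It uses four lemmas, which are proved independently in Appendix \ref{app:lemmas}.

\section{Proof of Main Results}\label{app:main}

By Lemma \ref{lem:growth}, $P(c\delta)/P(\delta)\to\infty$ as $\delta\to0$ for each $c\in(0,1)$. Apply the definition of $\delta_m$ at the scales $(1\pm\eta/2)\delta_m$. For each fixed $\eta\in(0,1)$, this gives
\begin{equation}\label{cutoff}
P((1+\eta)\delta_m)=o\big(m\delta_m^{2\lambda}\big),\qquad m\delta_m^{2\lambda}=o\big(P((1-\eta)\delta_m)\big).
\end{equation}
We also use two classical facts.
\begin{itemize}
\item \emph{Extension.} A map from a subset of $\mathbb X$ into $\mathcal Y$ satisfying \eqref{holder} extends to such a map on $\mathbb X$, provided that $\mathbb X$ is a Hilbert space \cite{Minty} or $q=1$ \cite{McShane}. One extends first and then projects onto $\mathcal Y$. This is the only use of the inner product of $\mathbb X$ in the proof of Theorem \ref{thm:main}.
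\item \emph{Jung's theorem} \cite{Jung}. A subset of $\RR^q$ of diameter $r$ lies in a closed ball of radius $\sqrt{\kappa_q}\,r$.
\end{itemize}

\subsection{Proof of main results in Section \ref{sec:minimax}}

\subsubsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: lower bound for finite $q$.} Fix $\eta\in(0,1)$, put $\delta=(1-\eta)\delta_m$, and let $X\subset\cF$ be $\delta$-separated with $P(\delta)$ points. Let $e_0,\dots,e_q$ be unit vectors forming a regular simplex. Then $\sum_je_j=0$ and $|e_i-e_j|^2=1/\kappa_q$ for $i\ne j$. Put $r=\sqrt{\kappa_q}\,\omega(\delta)$ and $\vartheta=r/L$, so that $\vartheta\le1$ for large $m$.

For $\xi\in\{0,\dots,q\}^X$, define $\rho_\xi$ by letting $f$ be uniform on $X$ and
\[
\Pr(y=Le_j\mid f=x)=\frac{1-\vartheta}{q+1}+\vartheta\,\mathbf 1\{j=\xi_x\}.
\]
The regression functional equals $re_{\xi_x}$ at $x$. It satisfies \eqref{holder} on $X$, so $\rho_\xi\in\mathcal P$ by extension.

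Fix $x\in X$ and all coordinates of $\xi$ except $\xi_x$. Let $\rho_*$ agree with $\rho_\xi$, except that $y$ is uniform on $\{Le_0,\dots,Le_q\}$ when $f=x$. The $\chi^2$ divergence of $\rho_\xi$ from $\rho_*$ is $q\vartheta^2/P(\delta)$. Hence the Kullback--Leibler divergence of $\rho_\xi^{\otimes m}$ from $\rho_*^{\otimes m}$ is at most $mq\vartheta^2/P(\delta)$, which tends to zero by \eqref{cutoff}. By Pinsker's inequality, their total variation distance tends to zero uniformly in $x$ and $\xi$.

Projecting an estimator onto the ball of radius $r$ cannot increase its loss, and makes the loss at $x$ at most $4r^2$. Also $\frac1{q+1}\sum_j|v-re_j|^2=|v|^2+r^2\ge r^2$ for every $v$. Comparing with $\rho_*$, the average over $\xi_x$ of $E_{\rho_\xi}|\widehat F(x)-re_{\xi_x}|^2$ is at least $(1-o(1))r^2$. Averaging over $x$ and the other coordinates gives $\cR_m\ge(1-o(1))\kappa_q\,\omega((1-\eta)\delta_m)^2$. Now let $\eta\to0$.

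\medskip\noindent
\emph{Step 2: a finite class of predictors for finite $q$.} Fix $\eta\in(0,1/2)$ and put $\delta=(1+\eta)\delta_m$, $w=\omega(\delta)$ and $P=P(\delta)$. Let $U$ be a finite set of unit vectors that is an $\eta$-net of the unit sphere of $\RR^q$. Put $k=\lceil|U|P/\eta\rceil$, which is $o(m)$ by \eqref{cutoff}. Let $X$ be a $\delta$-separated subset of $\cF$ with $P$ points. By maximality, each $f\in\cF$ is at distance less than $\delta$ from a point of $X$. Let $x(f)$ be the first such point in a fixed ordering. Put $Z=X\cup\{f_1,\dots,f_k\}$.

A \emph{table} is a map $v:Z\to\mathcal Y\cap(\eta w/\sqrt q)\ZZ^q$ such that $|v(z)-v(z')|\le3w$ whenever $\|z-z'\|<2\delta$. The open $\delta$-balls centered in $Z$ cover the connected set $\cF$, so the graph joining points of $Z$ at distance less than $2\delta$ is connected. Counting along a spanning tree, the number of tables is at most
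\[
\big(1+2L\sqrt q/(\eta w)\big)^q\,\big(1+6\sqrt q/\eta\big)^{q|Z|}=e^{O(P)} .
\]
Here we used $|Z|=O(P)$ and $P\ge\operatorname{diam}(\cF)/\delta$. The implied constant does not depend on $m$, $\rho$ or the sample.

For a table $v$ and $f\in\cF$, define
\begin{gather*}
g_u(f)=\max\{\langle v(z),u\rangle:\ z\in Z,\ \|z-f\|<\delta\},\\
Y_v(f)=\{y\in\RR^q:\ -\eta w\le g_u(f)-\langle y,u\rangle\le(1+\eta)w\ \text{ for all }u\in U\}.
\end{gather*}
For any $y,y'$, some $u\in U$ satisfies $\langle y-y',u\rangle\ge(1-\eta)|y-y'|$. Thus $Y_v(f)$ has diameter at most $w'=\frac{1+2\eta}{1-\eta}w$. Take the center of the smallest ball containing $Y_v(f)$, or $0$ if this set is empty. Let $G_v(f)$ be the projection of that point onto the nonempty closed convex set
\[
C_v(f)=\{y\in\mathcal Y:\ |y-v(x(f))|\le2w\}.
\]
The map $G_v$ is measurable, because it depends on $f$ only through the set $\{z\in Z:\|z-f\|<\delta\}$.

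\medskip\noindent
\emph{Step 3: one predictor in the class is accurate.} Let $v^*$ be obtained by rounding each coordinate of $F_\rho|_Z$ towards zero to a multiple of $\eta w/\sqrt q$. The rounding error is at most $\eta w$, and $\omega(2\delta)\le2w$, so $v^*$ is a table. We always have $F_\rho(f)\in C_{v^*}(f)$, and hence $|G_{v^*}(f)-F_\rho(f)|\le4w$. If moreover $F_\rho(f)\in Y_{v^*}(f)$, then Jung's theorem gives $|G_{v^*}(f)-F_\rho(f)|\le\sqrt{\kappa_q}\,w'$.

Let $f_0$ be an independent test input. Call $i\in\{0,\dots,k\}$ a \emph{$u$-peak} if $\langle F_\rho(f_i),u\rangle>\langle F_\rho(f_j),u\rangle$ for all other $j\in\{0,\dots,k\}$ with $\|f_i-f_j\|<\delta$. The inputs at two distinct $u$-peaks are at distance at least $\delta$, so there are at most $P$ such peaks. By exchangeability, the probability that $0$ is a $u$-peak for some $u\in U$ is at most $|U|P/(k+1)\le\eta$.

For $y=F_\rho(f_0)$, the upper inequality in the definition of $Y_{v^*}(f_0)$ holds by \eqref{holder}. The lower inequality holds whenever $0$ is not a $u$-peak. Therefore
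\[
E\|G_{v^*}-F_\rho\|_\rho^2\le\kappa_qw'^2+16\eta w^2 .
\]
Now select among the $G_v$ by least squares on the last $m-k$ observations. Apply Lemma \ref{lem:oracle} conditionally on $f_1,\dots,f_k$, with $\ell$ equal to the logarithm of the number of tables. We obtain
\[
(1-\eta)\cR_m\le\kappa_qw'^2+16\eta w^2+O(P/m).
\]
The last term is $o(w^2)$ by \eqref{cutoff}. Letting $m\to\infty$ and then $\eta\to0$ completes the proof for finite $q$.

\medskip\noindent
\emph{Step 4: the case $q=\infty$.} Step 1 applies in a subspace of any finite dimension, and $\kappa_q\to1/2$ as $q\to\infty$. This gives the lower bound. The upper bound follows from \eqref{cutoff} and Theorem \ref{thm:linear} with $\delta=(1+\eta)\delta_m$. That theorem is proved below without using the present one. \qed

\subsubsection{Proof of Theorem \ref{thm:gauss}}

For any ellipsoid, put
\[
\Psi(\eps)=\sum_{k:\,a_k>\eps}\log\frac{a_k}\eps=\int_\eps^\infty N(r)\,\frac{dr}r .
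\]
Since $e^{\Psi(\eps)}=\max_{k\ge0}a_1\cdots a_k\eps^{-k}$, the number $\eps_m$ is the unique solution of
\begin{equation}\label{epseq}
\Psi(\eps_m)=\log\big(m\eps_m^{2\lambda}\big).
\end{equation}
In particular $\eps_m\to0$. Let $E_k\subset\RR^k$ be the ellipsoid with semi-axes $a_1,\dots,a_k$. Lemma \ref{lem:sphere}(a) applied to $E_{N(\delta)}$ gives, for $\delta<a_1$,
\begin{equation}\label{packlow}
\log P(\delta)\ge\Psi(\delta)+N(\delta)\log\theta_{N(\delta)} .
\end{equation}

\emph{Step 1: the matching upper bound.} By the hypothesis and monotonicity, $N(c\eps)\sim N(\eps)$ uniformly for $c$ in compact subsets of $(0,\infty)$. Fix $\eta\in(0,1/4)$ and put $N=N(\delta)$, $k=N(\delta/\eta)$ and $k'=N(\eta\delta)$. Then $k\sim k'\sim N$ as $\delta\to0$.

Split each point of $\cF$ into a head (the first $k$ coordinates), a middle (the next $k'-k$) and a tail. The tail has norm at most $\eta\delta$. The middle lies in a ball of radius $\delta/\eta$, which can be covered by $(3/\eta^2)^{k'-k}=e^{o(N)}$ balls of radius $\eta\delta$. If two points of a $\delta$-separated set have their middles in the same small ball, then their heads are at distance at least $\delta'=\delta\sqrt{1-8\eta^2}$. The heads lie in $E_k$, and $E_k+\delta'\BB^k\subset(1+\eta)E_k$ because $a_k>\delta/\eta$. Lemma \ref{lem:sphere}(a) yields
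\[
P(\delta)\le e^{o(N)}\,\theta_k^k\prod_{i\le k}\frac{(1+\eta)a_i}{\delta'}\le e^{o(N)}\,\theta_k^k\Big(\frac{1+\eta}{\sqrt{1-8\eta^2}}\Big)^ke^{\Psi(\delta)} .
\]
By Lemma \ref{lem:sphere}(b), $\theta_k\sim\theta_N$. Since $\eta$ is arbitrary, we conclude with \eqref{packlow} that
\begin{equation}\label{packexact}
\log P(\delta)=\Psi(\delta)+N(\delta)\log\theta_{N(\delta)}+o(N(\delta)).
\end{equation}

\emph{Step 2: inversion.} Fix $c>0$ and take $\delta=c\,\theta_{N_m}\eps_m$. Then $N(\delta)\sim N_m$ and $\theta_{N(\delta)}\sim\theta_{N_m}$. The integral formula gives $\Psi(\delta)=\Psi(\eps_m)-N_m\log(c\,\theta_{N_m})+o(N_m)$. By \eqref{epseq} and \eqref{packexact},
\[
\log\frac{P(\delta)}{m\delta^{2\lambda}}=-N_m\log c+o(N_m).
\]
This is eventually positive if $c<1$ and negative if $c>1$. Hence $\delta_m\sim\theta_{N_m}\eps_m$, and Theorem \ref{thm:main} gives \eqref{spherelaw}.

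By \eqref{epsm}, $(m/(m+1))^{1/(2\lambda)}\le\eps_{m+1}/\eps_m\le1$, so $N_{m+1}\sim N_m$. Every large $k$ lies between some $N_m$ and $N_{m+1}$. By Lemma \ref{lem:sphere}(b), the sequences $\theta_{N_m}$ and $\theta_k$ have the same limit points.

\emph{Step 3: the Gaussian kernel.} By the min--max principle, replacing $\mu$ by Lebesgue measure changes the semi-axes by bounded factors, which the estimates below absorb. For $d=1$, the functions
\[
\psi_j(s)=\Big(\frac{2^j}{\gamma^{2j}j!}\Big)^{1/2}s^je^{-s^2/\gamma^2},\qquad j\ge0,
\]
form an orthonormal basis of the RKHS \cite{SHS}. The min--max principle gives
\[
\min_{|c|=1}\Big\|\sum_{i\le j}c_i\psi_i\Big\|\le a_{j+1}\le\Big(\sum_{i\ge j}\|\psi_i\|^2\Big)^{1/2}.
\]
The coefficients of a polynomial of degree at most $j$ are bounded by $e^{O(j+1)}$ times its $L_2[0,1]$ norm, as one sees by expanding it in Legendre polynomials. The two bounds therefore give $a_{j+1}=e^{O(j+1)}/\sqrt{j!}$.

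In dimension $d$, the semi-axes are products of one-dimensional ones, indexed by $(j_1,\dots,j_d)$. If $j_1+\dots+j_d=p$, then $d^{-p}p!\le j_1!\cdots j_d!\le p!$, so the semi-axis is $e^{O(p+1)}/\sqrt{p!}$. There are $\binom{p+d}d$ indices with sum at most $p$. With $t=\log(1/\eps)$, it follows that
\begin{equation}\label{gausscount}
N(\eps)\sim\frac1{d!}\Big(\frac{2t}{\log t}\Big)^d,\qquad \Psi(\eps)\sim\frac{2^dt^{d+1}}{(d+1)!\,(\log t)^d}.
\end{equation}
Thus $N(\eps/2)\sim N(\eps)$. At $\eps=\eps_m$, equation \eqref{epseq} and $t=o(\Psi)$ give $\Psi\sim\log m$. Hence $\log t\sim(\log\log m)/(d+1)$ and
\[
t^{d+1}\sim\frac{(d+1)!}{(2d+2)^d}\,(\log m)(\log\log m)^d .
\]
This gives the order of $N_m$. Since $\log(1/\cR_m)=2\lambda t+O(1)$, it also gives \eqref{loglaw}. \qed

\subsubsection{Proof of Theorem \ref{thm:sob}}

Here $N$ is regularly varying, with $N(c\eps)\sim c^{-1/s}N(\eps)$, and Karamata's theorem gives $\Psi\sim sN$. By \eqref{epseq}, $sN_m\sim\log m$, which yields the formula for $\eps_m$. By \eqref{epseq} and \eqref{packlow}, $\delta_m\ge\eps_m$ for large $m$.

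For the upper bound we use \cite[Theorem 2]{Allard}: if $N$ is regularly varying, the logarithm of the least number of balls of radius $r$ covering $\cF$ is equivalent to $\Psi(r)$ as $r\to0$. Fix $\eta>0$ and put $r=(1+\eta)\eps_m$ and $\delta=\sqrt2(1+\eta)r$. If $x_1,\dots,x_j$ are $\delta$-separated and lie in a ball of radius $r$, then
\[
j(j-1)\delta^2\le\sum_{i,i'}\|x_i-x_{i'}\|^2\le2j^2r^2 ,
\]
so $j$ is bounded in terms of $\eta$. Hence $\log P(\delta)\le((1+\eta)^{-1/s}+o(1))\Psi(\eps_m)$, whereas $\log(m\delta^{2\lambda})=\Psi(\eps_m)+O(1)$. Thus $\delta_m\le\sqrt2(1+\eta)^2\eps_m$ for large $m$. Let $\eta\to0$ and apply Theorem \ref{thm:main}. \qed

\subsection{Proof of main results in Section \ref{sec:gen}}

\subsubsection{Proof of Theorem \ref{thm:net}}

By Theorem \ref{thm:main}, only the upper bound is needed. A net in $\mathcal H_m$ has at most $11m^2$ parameters, each with at most $2m^2$ nonzero values. So at most $(22m^4)^M$ nets have $M(F)=M$, and the weights $\ell(F)=5(M(F)+1)\log m$ satisfy $\sum_Fe^{-\ell(F)}\le1$ for $m\ge44$. Lemma \ref{lem:oracle}, with its parameter $\eta$ equal to $1/\log m$, gives for every $F\in\mathcal H_m$
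\begin{equation}\label{netoracle}
\Big(1-\frac1{\log m}\Big)E\|\widehat F-F_\rho\|_\rho^2\le\sup_{f\in\cF}|F(S_mf)-F_\rho(f)|^2+\frac{80L^2(M(F)+1)(\log m)^2}m .
\end{equation}
We now fix $\eta\in(0,1)$, put $\delta=(1+\eta)\delta_m$, and construct a suitable $F$. All estimates are for large $m$ and are uniform in $\rho$.

\emph{Step 1: the number of features.} Let $k$ be the largest integer with $\delta\le b_k/(2\sqrt k)$, and put $d_*=(k+1)^A$. Then $k\to\infty$ and $b_{k+1}<2\sqrt{k+1}\,\delta$. By \eqref{widths}, $\tau_{d_*}=o(\delta)$ and $\log(1/\delta)=O(k^A)$.

Projection onto the first $d_*$ coordinates changes distances in $\cF$ by $o(\delta)$. A volume bound then gives $m(\delta_m/2)^{2\lambda}\le P(\delta_m/2)\le(C/\delta)^{d_*}$, so $\log m=O(k^{2A})$. In the other direction, $m\ge P(\delta)\ge(b_j/\delta)^j$ for every $j$. Taking $j=k$ gives $k\le\log_2m$, and taking $j$ fixed and large gives $1/\delta=m^{o(1)}$. Thus
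\[
R:=\lceil d_*/\delta^2\rceil=m^{o(1)}.
\]
Lemma \ref{lem:growth} applies at the scale $\delta$ with $\|\Pi\|=1/b_k$. It gives $P(\delta)\le e^{-c\sqrt k}P((1+\eta/2)\delta_m)\le e^{-c\sqrt k}m\delta^{2\lambda}$ for some $c=c(\eta)>0$. Since $d_*(\log m)^2=O(k^{5A})$, we conclude that
\begin{equation}\label{budget}
\big(d_*P(\delta)+R^2\big)(\log m)^2=o\big(m\delta^{2\lambda}\big).
\end{equation}

\emph{Step 2: the centers.} Let $g_1$ maximize $F_\rho$ on $\cF$. Let $g_{i+1}$ maximize $F_\rho$ on the compact set of points of $\cF$ at distance at least $\delta$ from $g_1,\dots,g_i$, and stop when this set is empty. There are at most $P(\delta)$ centers. For each $f\in\cF$, the first center $g$ with $\|f-g\|<\delta$ satisfies $F_\rho(g)\ge F_\rho(f)$, because $f$ was still available when $g$ was chosen.

\emph{Step 3: the net.} Let $z(f)=(\langle S_mf,\phi_i\rangle)_{i\le d_*}$. Choose an integer $B\ge L$, independent of $m$, with $|z(f)|\le B-1$ on $\cF$. For each center $g$, let $z_g\in R^{-1}\ZZ^{d_*}$ be nearest to $z(g)$. For $z\in[-B,B]^{d_*}$, put
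\[
Q(z)=\sum_{i\le d_*}\Big(B^2+\Big(\frac1R-2B\Big)\sigma(z_i+B)+\frac2R\sum_{|j|<BR}\sigma\Big(z_i-\frac jR\Big)\Big).
\]
Each summand is the piecewise linear interpolant of $z_i^2$ with mesh $1/R$. So $0\le Q(z)-|z|^2\le d_*/R^2\le\delta^4$. Therefore $Q_g(f)=Q(z(f))-2\langle z(f),z_g\rangle+|z_g|^2$ satisfies $\sqrt{Q_g(f)}=\|f-g\|+o(\delta)$ uniformly in $f$ and $g$.

Let $r\in R^{-2}\ZZ$ be nearest to $(1+\eta)^2\delta^2$, and put $v_g(f)=\sigma(R^2(r-Q_g(f)))$. Then $v_g(f)\ge1$ if $\|f-g\|<\delta$, and $v_g(f)=0$ if $\|f-g\|\ge(1+2\eta)\delta$. Give each center the level $l_g=\lceil R(F_\rho(g)+B)\rceil\in\{0,\dots,2BR\}$, and define
\[
G(f)=-B+\frac1R\sum_{l=1}^{2BR}\min\Big\{1,\sum_{g:\,l_g\ge l}v_g(f)\Big\}.
\]
If $g$ is the center assigned to $f$ in Step 2, all terms with $l\le l_g$ equal $1$. A term vanishes when $l$ exceeds the levels of all centers at distance less than $(1+2\eta)\delta$ from $f$. With $w=\omega((1+2\eta)\delta)$, we obtain
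\[
F_\rho(f)\le G(f)\le F_\rho(f)+w+1/R .
\]
Subtract from $G$ the multiple of $1/R$ nearest to $w/2$. The uniform error becomes at most $w/2+2/R=(1+o(1))w/2$.

The result has the form $F\circ S_m$ for a net $F$ with the following layers.
\begin{itemize}
\item Layer 2 computes $\sigma(z_i-j/R)$ for $i\le d_*$ and $-BR\le j<BR$.
\item Layer 3 computes the nonnegative numbers $Q(z)$ and $z_i+B$.
\item Layer 4 computes the $v_g$.
\item Layer 5 computes the sums $u_l=\sum_{g:\,l_g=l}v_g$.
\item Layer 6 computes the constant $1$ and the numbers $\sigma(1-\sum_{l'\ge l}u_{l'})$.
\end{itemize}
The output uses the identity $\min\{1,s\}=1-\sigma(1-s)$. All widths are at most $m$. All parameters are fractions with numerator and denominator $O(R^3)=o(m)$. So $F\in\mathcal H_m$, and $M(F)\le(d_*+3)P(\delta)+O(R^2)$.

By \eqref{netoracle} and \eqref{budget}, the maximal risk is at most $(1+o(1))w^2/4$. Let $\eta\to0$. \qed

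\subsubsection{Proof of Theorem \ref{thm:linear}}

Let $(f_0,y_0)$ be a further independent observation, and write $F_i=F_\rho(f_i)$ and $\zeta_i=y_i-F_i$. The matrix $W$ depends only on the graph joining $i$ and $j$ when $\|f_i-f_j\|<\delta$. By uniqueness, it is equivariant under permutations of $\{0,\dots,m\}$, and so is $\Gamma$. Therefore
\[
E\|\widetilde F_\delta-F_\rho\|_\rho^2=\frac1{m+1}E\sum_{i=0}^m\Big|F_i-\sum_{j\ne i}\Gamma_{ij}y_j\Big|^2=\frac1{m+1}E\sum_{i=0}^m|U_i+V_i|^2,
\]
where $U_i=\sum_j(I-\Gamma)_{ij}F_j$ and $V_i=\Gamma_{ii}F_i-\sum_{j\ne i}\Gamma_{ij}\zeta_j$. Since $(I-\Gamma)^2=I-W$,
\[
\sum_i|U_i|^2=\sum_{i,j}(I-W)_{ij}\langle F_i,F_j\rangle=\frac12\sum_{i,j}W_{ij}|F_i-F_j|^2\le\frac{m+1}2\,\omega(\delta)^2 .
\]
Given the inputs, the $\zeta_j$ are independent and centered, with second moments at most $L^2$. Hence $E\sum_i|V_i|^2\le L^2E\sum_{i,j}\Gamma_{ij}^2$.

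The eigenvalues of $W$ lie in $[-1,1]$, where $|1-\sqrt{1-s}|=|s|/(1+\sqrt{1-s})\le|s|$. So $\sum_{i,j}\Gamma_{ij}^2\le\sum_{i,j}W_{ij}^2$, and the last sum is at most $P(\delta)$ by Lemma \ref{lem:graph}. Minkowski's inequality finishes the proof. Only the metric of $\cF$ was used. \qed

\subsubsection{Proof of Proposition \ref{prop:nw}}

Let $f_0$ be a test input, and let $n_i$ count the $j\ne i$ in $\{0,\dots,m\}$ with $\|f_i-f_j\|<h$. Given the inputs, the risk at $f_0$ is at most $\omega(h)^2+2L^2/(1+n_0)$. The Caro--Wei inequality \cite{AS} says that a graph with degrees $n_i$ has an independent set of size at least $\sum_i1/(1+n_i)$. This sum is thus at most $P(h)$. By exchangeability, the risk is at most $\omega(h)^2+2L^2P(h)/(m+1)$. Taking $h=(1+\eta)\delta_m$ and using \eqref{cutoff} gives the upper bound.

For the lower bound, fix a unit response vector $e$. First let $h\le(1-\eta)\delta_m$. Take $f$ uniform on a $(1-\eta)\delta_m$-separated set of the largest size $P$, and $y$ independent of $f$ and uniform on $\{0,Le\}$. The risk is
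\[
\frac{L^2}4E\frac1{\max\{1,n_0\}}\ge\frac{L^2}{4(1+m/P)} .
\]
By \eqref{cutoff}, the ratio of this quantity to $\delta_m^{2\lambda}$ tends to infinity.

Now let $h>(1-\eta)\delta_m$, and fix $k\ge2$. For some $h_k>0$ with $\omega(h_k)\le L$, the set $\cF$ contains a $2k$-dimensional ball of radius $h_k$. Put $h'=\min\{h,h_k\}$. In this ball, take two concentric regular simplices in orthogonal subspaces, each with $k$ vertices and edge length $h'$. Vertices of different simplices are at distance $h''=h'\sqrt{1-1/k}$. Let $f$ be uniform on the $2k$ vertices, and let $y=\pm\omega(h'')e/2$ according to the simplex. By extension, this law belongs to $\mathcal P$.

If $h>h_k$, the estimator averages all responses, and its risk is at least the positive constant $\omega(h'')^2/4$. If $h\le h_k$, the estimator at a vertex averages the responses at that vertex and on the other simplex. Given $n_0\ge1$, an expected fraction $k/(k+1)$ of them comes from the other simplex. By Jensen's inequality, the risk is at least $(1-2^{-m})(k/(k+1))^2\omega(h'')^2$. Let $m\to\infty$, and then $k\to\infty$ and $\eta\to0$. \qed

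\section{Useful Lemmas}\label{app:lemmas}

The first lemma gives the cutoff. Most points of a separated set lie in a thin slab, and two translates of that part fit into a slightly larger copy of $\cF$.

\begin{lemma}\label{lem:growth}
Let $\cF$ be a compact convex subset of a Banach space $\mathbb X$. Suppose that $g,g+w_1,\dots,g+w_k\in\cF$, and that a bounded linear map $\Pi$ from $\mathbb X$ to Euclidean $\RR^k$ sends $w_1,\dots,w_k$ to the standard basis. Then for $0<c<1$ and $0<\delta\le(2\sqrt k\|\Pi\|)^{-1}$,
\[
P(c\delta)\ge(3/2)^{\lfloor\sqrt k\log(1/c)/7\rfloor}P(\delta).
\]
In particular, if $\cF$ is infinite-dimensional, then $P(c\delta)/P(\delta)\to\infty$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Translate so that $g=0$, and let $X\subset\cF$ be $\delta$-separated with $P(\delta)$ points. Let $\pi$ be the average of the uniform distributions on $X$ and on $\{w_1,\dots,w_k\}$. Put $\Sigma=\int(\Pi f)(\Pi f)^Td\pi$, so that $\Sigma\succeq I/(2k)$. Since $\int\langle\Sigma^{-1}\Pi f,\Pi f\rangle\,d\pi=k$, some $w\in\cF$ has $Q:=\langle\Sigma^{-1}\Pi w,\Pi w\rangle\ge k$.

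Put $v=\Sigma^{-1}\Pi w/Q$ and $\varphi(f)=\langle v,\Pi f\rangle$. Then $\varphi(w)=1$ and $\int\varphi^2d\pi=\langle\Sigma v,v\rangle=1/Q\le1/k$. Hence $|v|^2\le2$, and the mean of $\varphi^2$ over $X$ is at most $2/k$. By Markov's inequality, $X'=\{x\in X:\varphi(x)^2\le8/k\}$ has at least $\frac34P(\delta)$ points.

Let $t=7/\sqrt k$. For $x,x'\in X'$ we have $\varphi(x+tw-x')\ge(7-2\sqrt8)/\sqrt k>1/\sqrt k$. Thus $\|x+tw-x'\|\ge(\sqrt{2k}\|\Pi\|)^{-1}\ge\delta$. The set $X'\cup(X'+tw)$ is therefore $\delta$-separated and has $2|X'|$ points. It lies in $\cF+t\cF=(1+t)\cF$, so $P(\delta/(1+t))\ge\frac32P(\delta)$. Iterating and using $1+t\le e^t$ proves the inequality.

In infinite dimensions, suitable $w_j$ and $\Pi$ exist for every $k$ by the Hahn--Banach theorem.
\end{proof}

The next lemma is a standard oracle inequality. We include its proof because the leading constant matters.

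\begin{lemma}\label{lem:oracle}
Let $\mathcal G$ be a finite family of measurable maps $\cF\to\mathcal Y$, with weights satisfying $\sum_Ge^{-\ell(G)}\le1$. Let $0<\eta<1$ and $c=16L^2/\eta$. If $\widehat G$ minimizes $\mathcal E_D(G)+c\,\ell(G)/m$ over $\mathcal G$, then
\[
(1-\eta)\,E\|\widehat G-F_\rho\|_\rho^2\le\min_{G\in\mathcal G}\big\{\|G-F_\rho\|_\rho^2+c\,\ell(G)/m\big\}.
\]
\end{lemma}

\begin{proof}
Put $e_G=\|G-F_\rho\|_\rho^2$ and $\xi_G=|G(f)-y|^2-|F_\rho(f)-y|^2$. Then $|\xi_G|\le4L^2$, $E\xi_G=e_G$ and $E\xi_G^2\le16L^2e_G$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, we get $Ee^{-\xi_G/c}\le e^{-(1-\eta)e_G/c}$. Writing $\bar\xi_G=\mathcal E_D(G)-\mathcal E_D(F_\rho)$, it follows that
\[
E\sum_G\exp\Big(\frac mc\big[(1-\eta)e_G-\bar\xi_G\big]-\ell(G)\Big)\le1 .
\]
Keep only the term $G=\widehat G$ and apply Jensen's inequality. This gives $(1-\eta)Ee_{\widehat G}\le E[\bar\xi_{\widehat G}+c\,\ell(\widehat G)/m]$. By the definition of $\widehat G$, the right side is at most $e_G+c\,\ell(G)/m$ for each fixed $G$.
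\end{proof}

The third lemma bounds the variance of the linear estimator. It is sharp for a disjoint union of $P$ cliques.

\begin{lemma}\label{lem:graph}
Consider a finite graph with a loop at every vertex, in which no $P+1$ distinct vertices are pairwise nonadjacent. There is a symmetric nonnegative matrix $W$, supported on the edges and loops, with unit row sums and $\sum_{i,j}W_{ij}^2\le P$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of ordered adjacent pairs, including the pairs $(i,i)$, and put
\[
\Phi(u)=2\sum_iu_i-\frac12\sum_{(i,j)\in\mathcal A}(u_i+u_j)_+^2 .
\]
This function is continuously differentiable. It is at most $\sum_i(2u_i-2(u_i)_+^2)$, which tends to $-\infty$ as $|u|\to\infty$. So it has a maximizer $u$. Put $W_{ij}=(u_i+u_j)_+$ on $\mathcal A$ and $W_{ij}=0$ elsewhere. The equation $\nabla\Phi(u)=0$ says that $W$ has unit row sums. Hence
\[
\sum_{i,j}W_{ij}^2=\sum_{i,j}W_{ij}(u_i+u_j)=2\sum_ju_j .
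\]
Go through the vertices in order of decreasing $u$, and select a vertex if it is adjacent to no previously selected one. At most $P$ vertices are selected. Every vertex $j$ is adjacent to a selected vertex $i(j)$, possibly itself, with $u_{i(j)}\ge u_j$. Then $2u_j\le W_{i(j)j}$. Summing over $j$ and using the row sums of the selected vertices gives $2\sum_ju_j\le P$.
\end{proof}

In the last lemma, $\BB^k$ is the closed unit ball of $\RR^k$, $V_k$ is its volume, and $P(C,\delta)$ is the largest size of a $\delta$-separated subset of $C$.

\begin{lemma}\label{lem:sphere}
(a) For every compact $C\subset\RR^k$ and $\delta>0$,
\[
\theta_k^k\,\frac{\operatorname{vol}(C)}{V_k\delta^k}\le P(C,\delta)\le\theta_k^k\,\frac{\operatorname{vol}(C+\delta\BB^k)}{V_k\delta^k}.
\]
(b) If $k\to\infty$ and $k'/k\to1$, then $\theta_{k'}/\theta_k\to1$.
\end{lemma}

\begin{proof}
The optimal number of points per unit volume in a $1$-separated subset of $\RR^k$ is $\nu_k=2^k\Delta_k/V_k=\theta_k^k/V_k$. Let $Y_T$ be a largest $1$-separated subset of the torus $\RR^k/T\ZZ^k$. Then $|Y_T|T^{-k}\to\nu_k$ as $T\to\infty$. One inequality follows by repeating $Y_T$ periodically, and the other by cutting a cube of side $T-1$ from a nearly optimal packing.

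(a) By scaling, let $\delta=1$. For large $T$, the set $C+\BB^k$ embeds isometrically in the torus. A uniformly random translate of $Y_T$ has on average $|Y_T|T^{-k}\operatorname{vol}(C)$ points in $C$, which gives the lower bound. Every translate has at least $P(C,1)$ points in $C+\BB^k$. Otherwise, replacing those points by a largest $1$-separated subset of $C$ would give a larger $1$-separated subset of the torus. Averaging over translates gives the upper bound.

(b) Fix $s\in(0,1)$ and let $j\ge1$. Products of separated sets show that $\nu_{k+j}\ge\nu_k\nu_j$. Conversely, take a periodic $1$-separated subset of $\RR^{k+j}$. Its points in the tube $\RR^k\times(z+\frac s2\BB^j)$ project injectively to a $\sqrt{1-s^2}$-separated subset of $\RR^k$. Averaging over $z$ gives
\[
\nu_{k+j}V_j(s/2)^j\le\nu_k(1-s^2)^{-k/2}.
\]
The inclusions $\sqrt{1-s^2}\,\BB^k\times s\BB^j\subset\BB^{k+j}\subset\BB^k\times\BB^j$ give $(1-s^2)^{k/2}s^j\le V_{k+j}/(V_kV_j)\le1$. Together with $\Delta_j\ge2^{-j}$, these bounds yield
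\[
\Big|\log\frac{\Delta_{k+j}}{\Delta_k}\Big|\le j\log\frac2s-\frac k2\log(1-s^2).
\]
Since $s$ is arbitrary, the left side is $o(k)$ when $j=o(k)$. As $|\log\Delta_k|\le k\log2$, the claim follows.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AMP} B. Adcock, G. Maier and R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.
\bibitem{AMMSW} S. Aiyer, Y. Mansour, S. Moran, H. Shao and T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.
\bibitem{Allard} T. Allard. Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441, 2025.
\bibitem{AS} N. Alon and J. H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.
\bibitem{ALMW} Y. Ashlagi, R. Livni, S. Moran and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.
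\bibitem{Barron} A. R. Barron. Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, 561--576. Kluwer, 1991.
\bibitem{FKK} G. Fejes T\'oth, G. Kuperberg and W. Kuperberg. Highly saturated packings and reduced coverings. \emph{Monatsh. Math.} 125:127--145, 1998.
\bibitem{HLW} D. Haussler, N. Littlestone and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.} 115:248--292, 1994.
\bibitem{Jung} H. Jung. \"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst. \emph{J. Reine Angew. Math.} 123:241--257, 1901.
\bibitem{KL} G. A. Kabatiansky and V. I. Levenshtein. Bounds for packings on a sphere and in space. \emph{Probl. Inf. Transm.} 14:1--17, 1978.
\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.} 12:363--366, 1960.
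\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2):3--86, 1959.
\bibitem{Krieg} D. Krieg. Tensor power sequences and the approximation of tensor product operators. \emph{J. Complexity} 44:30--51, 2018.
\bibitem{Kuhn} T. K\"uhn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. \emph{J. Complexity} 27:489--499, 2011.
\bibitem{Liu} Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.
\bibitem{McShane} E. J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40:837--842, 1934.
\bibitem{Meister} A. Meister. Optimal classification and nonparametric regression for functional data. \emph{Bernoulli} 22:1729--1744, 2016.
\bibitem{Minty} G. J. Minty. On the extension of Lipschitz, Lipschitz--H\"older continuous, and monotone functions. \emph{Bull. Amer. Math. Soc.} 76:334--339, 1970.
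\bibitem{Pinsker} M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16:120--133, 1980.
\bibitem{Shi} Z. Shi, J. Fan, L. Song, D.-X. Zhou and J. A. K. Suykens. Nonlinear functional regression by functional deep neural network with kernel embedding. \emph{J. Mach. Learn. Res.} 26(284):1--49, 2025. Theorem numbers refer to arXiv:2401.02890.
\bibitem{SHS} I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory} 52:4635--4643, 2006.
\bibitem{ZS} R. Zass and A. Shashua. Doubly stochastic normalization for spectral clustering. In \emph{Advances in Neural Information Processing Systems} 19, 2006.
\bibitem{ZSCH} T.-Y. Zhou, N. Suh, G. Cheng and X. Huo. Neural operators for nonlinear functionals on RKHS. arXiv:2403.12187, 2024.
\bibitem{Zubrilina} N. Zubrilina. Beyond Cohn--Elkies. arXiv:2612.31342, 2026.
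\end{thebibliography}

\end{document}
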